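# Non-negative Lipschitz Graph Neural Networks Are Robust to Their Graph at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Juvină et al. (2024) make graph neural networks (GNNs) robust to feature perturbations by keeping the weights non-negative and bounding the norm $\vartheta$ of their product. The graph is held fixed. We ask whether the same constraint also protects the network when the graph is perturbed, and we prove that it does. Suppose that every edge weight changes by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$ or, more generally, that the Laplacian and the signless Laplacian do. Then the output of a network with monotone activations and no offsets moves by at most $19\,\epsilon\,\vartheta\,\|x\|$ on input $x$. The constant is independent of depth, width, graph size and spectral gap, and the degrees may change. Earlier bounds for nonlinear GNNs pay one error term per layer. We also treat arbitrary biases and mean aggregation. The estimate is attained up to a constant on every connected graph with at least three nodes, and it fails if non-negativity is replaced by spectral normalization.

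## 1 Introduction

In road and power networks, edge weights are measurements, just as node features are. A model deployed on such a graph should tolerate errors in both. For the features, Juvină et al. (2024) give a simple certificate. When the weights of a GNN are non-negative, the spectral norm $\vartheta$ of a product of small matrices is a Lipschitz constant on every normalized undirected graph, and it can be constrained during training.

Among the limitations of their method, they list the restriction to non-negative weights and the lack of a guarantee against attacks on the graph. We ask whether the first removes the second: *does $\vartheta$ also control the sensitivity of the network to its graph?*

The usual argument replaces the graph one layer at a time, so it loses a factor equal to the depth. There is also no hope of reducing the question to the linear network, as is done for the feature certificate. We give pairs of graphs that all constrained linear networks find almost identical, but that a constrained ReLU network separates.

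The answer is nevertheless positive. We bound the sensitivity by a universal constant times $\vartheta$ and a multiplicative distance between the graphs. A network trained under this constraint therefore has a joint certificate for features and topology, with no change to the training procedure. The main difficulty is that a perturbation changes the degrees, and hence the stationary vector of the propagation matrix. The resulting errors are too large for the usual energy argument. We show that they cancel across layers at each node, and this step relies on positivity.

Section 2 reviews earlier work. Section 3 states the bounds, and Section 4 shows in what sense they are sharp. Sections 5 and 6 give conclusions and limitations. Proofs are in the appendices.

## 2 Related Work

### 2.1 Stability bounds for GNNs

Gama et al. (2020) bound the first-order effect of absolute and relative graph perturbations. Their bounds contain a factor equal to the depth, and a term measuring eigenvector misalignment. Kenlay et al. (2021) study normalized graph convolutional networks (GCNs) and obtain a bound proportional to the depth, the product of the layer norms, and the change of the propagation matrix. Zhang et al. (2025) give an average-case version. Krishnagopal (2026) considers spectral sparsifiers, and Gany et al. (2026) consider graph isomorphism and attention networks. These analyses also accumulate errors layer by layer.

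### 2.2 Spectral approximation of random walks

Approximating both the Laplacian and the signless Laplacian is a condition that goes back to Cheng et al. (2015). The result closest to ours is due to Ahmadinejad et al. (2023, Theorems 1.8 and 1.9). They prove that their stronger notion of singular value approximation is preserved under arbitrarily long products, and under multiplication by contractions. That notion requires the stationary distribution to be preserved exactly, so it excludes a generic reweighting of the edges. Our energy estimates are of the same kind as theirs. The new ingredient is Lemma A.1, which handles the change of degrees.

That lemma concerns non-negative subsolutions of a discrete heat equation. Combining energy and positivity for such objects is classical in parabolic potential theory (Pierre, 1983), and extending a bilinear form along a semigroup is classical in Littlewood–Paley theory (Stein, 1970). Changes of degree are known to be delicate: if they vary in time, bounded changes can make a walk ballistic (Huang & Kumagai, 2016).

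## 3 Proposed Approach

### 3.1 Background and preliminaries

A graph on $K$ nodes is a symmetric matrix $A$ with non-negative entries and positive degrees $d_v=\sum_u A_{v,u}$. Loops are allowed. We set
$$D=\mathrm{Diag}(d_1,\dots,d_K),\qquad M=D^{-1/2}AD^{-1/2},$$
and use primes for a second graph $A'$ on the same nodes. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\le$ the entrywise order, and $\preceq$ the semidefinite order. Recall that $\|M\|=1$.

The network $T_A$ maps $x=y^{(0)}\in\mathbb R^{KN_0}$ to $y^{(m)}$, where
$$y^{(i)}=R_i\big(W^{(i)}y^{(i-1)}+b^{(i)}\big),\qquad W^{(i)}=I\otimes w_0^{(i)}+M\otimes w_1^{(i)}. \tag{1}$$
The biases $b^{(i)}\in\mathbb R^{KN_i}$ may depend on the node. This is the model of Juvină et al. with normalized adjacency. It includes their symmetric GraphSAGE, and it gives the GCN when $w_0^{(i)}=0$ and $A$ contains the added self-loops.

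Unless stated otherwise, we assume that:

- the matrices $w_0^{(i)},w_1^{(i)}\in\mathbb R^{N_i\times N_{i-1}}$ have non-negative entries;
- each $R_i$ acts componentwise and is nondecreasing and $1$-Lipschitz, as are ReLU, leaky ReLU, tanh, the sigmoid and the identity.

For $0\le i<m$, define
$$\vartheta_i=\big\|(w_0^{(m)}+w_1^{(m)})\cdots(w_0^{(i+1)}+w_1^{(i+1)})\big\|,\qquad \vartheta=\vartheta_0 .$$
Theorem 3.1 of Juvină et al. states that $x\mapsto T_A(x)$ is $\vartheta$-Lipschitz for every $A$, and that this constant is optimal for ReLU networks without bias.

We call $R_i(b^{(i)})$ the *offset* of layer $i$. The network is *centered* if all hidden layers have zero offset. Examples are tanh networks without bias and ReLU networks with non-positive biases.

The distance between two graphs is
$$\delta(A,A')=\inf\Big\{\tfrac12\log\frac{a_+}{a_-}\ :\ a_-(D\pm A)\preceq D'\pm A'\preceq a_+(D\pm A)\text{ for both signs}\Big\}, \tag{2}$$
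where $0<a_-\le a_+$. Like $M$, it is unchanged when a graph is multiplied by a positive scalar.

### 3.2 Sensitivity to the graph

Our main result follows. It is proved in Appendix A.2.

**Theorem 3.1.** *For all graphs $A,A'$ with $\delta(A,A')<\infty$ and every input $x$,*
$$\|T_A(x)-T_{A'}(x)\|\le\min\{m,19\}\;\delta(A,A')\Big(\vartheta\|x\|+\sum_{i=1}^{m-1}\vartheta_i\,\|R_i(b^{(i)})\|\Big).$$
*In particular, every centered network satisfies*
$$\|T_A(x)-T_{A'}(x)\|\le 19\,\vartheta\,\delta(A,A')\,\|x\|. \tag{3}$$

Some term involving the offsets is unavoidable. If the weights of the first layer vanish, then $\vartheta=0$, but later layers still propagate the first offset along the graph.

The theorem is unaffected by appending a $1$-Lipschitz output map such as softmax. The proof also applies to signed weights, provided that each $\vartheta_i$ is computed from their absolute values.

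The idea of the proof is as follows. The derivative of the output with respect to the graph is a sum over layers, in which each term pairs a forward signal with a backward signal. At a given node, these two signals trace a planar curve as the layer index runs. The part of the derivative caused by the change of that node's degree is essentially the area enclosed by the curve. We fill the curve with a surface obtained by diffusing both signals. By positivity, the area element of this surface has a fixed sign, up to an error controlled by the dissipated energy.

### 3.3 GraphSAGE with mean aggregation

The original GraphSAGE layer (Hamilton et al., 2017) uses $D^{-1}A$ in place of $M$. Let $T^{\rm mean}_A$ denote the resulting network, and let $\|y\|_D^2=\sum_v d_v\|y_v\|^2$. For this model, shared biases have no cost.

**Theorem 3.2.** *Suppose that each layer uses the same bias vector and activation at all nodes, with arbitrary offsets. Let $\delta=\delta(A,A')<\infty$. For every input $x$, and every input $\bar x$ that is constant across nodes,*
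$$\|T^{\rm mean}_A(x)-T^{\rm mean}_{A'}(x)\|_D\le 21\,\vartheta\,\delta\,e^{\delta}\,\|x-\bar x\|_D .$$

### 3.4 Certificates for concrete attacks

The distance (2) covers both reweighting and changes to the edge set.

**Corollary 3.3.**

(i) *If $e^{-\epsilon}A\le A'\le e^{\epsilon}A$, then $\delta(A,A')\le\epsilon$.*

(ii) *Let $\lambda_1\le\dots\le\lambda_K=1$ be the eigenvalues of $M$, and let $\gamma=\min\{1+\lambda_1,\,1-\lambda_{K-1}\}$. Suppose that edges are inserted, deleted or reweighted so that $\sum_u|A'_{v,u}-A_{v,u}|\le\rho\,d_v$ for all $v$, where $2\rho<\gamma$. Then $\delta(A,A')\le\operatorname{artanh}(2\rho/\gamma)$.*

(iii) *For a centered network, replace $(A,x)$ by $(A',x')$. Among the nodes whose two largest outputs differ by at least $\tau>0$, the number whose predicted class changes is at most*
$$\frac{2\vartheta^2}{\tau^2}\Big(\|x'-x\|+19\,\delta(A,A')\,\|x\|\Big)^2 .$$

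## 4 Worst-Case Examples

### 4.1 The bound is attained on every graph

Let $\Delta(A,A')$ be the supremum of $\|T_A(x)-T_{A'}(x)\|$ over all centered networks with $\vartheta\le1$ and all inputs with $\|x\|\le1$. Let $\pi_v=d_v/\sum_u d_u$.

**Proposition 4.1.** *If $A$ and $A'$ are connected, then for every node $v$,*
$$\Delta(A,A')\ge\frac1{2e}\Big(1-\frac{\pi_v}{\pi'_v}\Big).$$
*Consequently, every connected graph with $K\ge3$ has a node such that multiplying the weights of its edges by $e^\epsilon$, $\epsilon>0$, gives*
$$\frac{1-e^{-\epsilon}}{6e}\le\Delta(A,A')\le\frac{19}{2}\,\epsilon .$$
*ReLU networks of width one suffice for the lower bounds.*

This also shows that the linear network is not the worst case. Take $A=\mathbf 1\mathbf 1^\top$ and $A'=ss^\top$, where $s=(2,1,\dots,1)^\top$. Then $M$ and $M'$ are rank-one projections at distance $O(K^{-1/2})$. Since $M^k-M'^k=M-M'$ for all $k\ge1$, every linear bias-free network with $\vartheta\le1$ changes by $O(K^{-1/2})\|x\|$. Yet $\pi_1/\pi_1'\le2/3$ for $K\ge3$, so $\Delta(A,A')\ge1/(6e)$.

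### 4.2 Spectral normalization is not a substitute

For $|\mu|<1$, consider the two-node graph
$$A_\mu=\begin{pmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{pmatrix}.$$
Its matrix $M$ has eigenvalues $1$ and $\mu$. For $0<\epsilon<1$, Corollary 3.3(i) and scale invariance give $\delta(A_0,A_\epsilon)\le\operatorname{artanh}\epsilon$.

**Proposition 4.2.** *For every $m$, there is a bias-free ReLU network of depth $m$ and width two, with signed weights, such that $\|W^{(i)}\|\le1$ for every layer and every graph, and such that some input $x$ satisfies*
$$\lim_{\epsilon\downarrow0}\frac{\|T_{A_\epsilon}(x)-T_{A_0}(x)\|}{\epsilon\|x\|}\ge\sqrt{\frac m{3e}} .$$
*For $\epsilon=m^{-1/2}$, the ratio $\|T_{A_\epsilon}(x)-T_{A_0}(x)\|/\|x\|$ has a positive limit as $m\to\infty$.*

Thus a Lipschitz bound on the features, even when enforced layer by layer, gives no depth-independent protection by itself.

### 4.3 The distance must be relative and two-sided

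Consider the linear network $x\mapsto M^mx$, for which $\vartheta=1$. Compare $A_\mu$ and $A_{\mu'}$, where $\mu=\pm(1-1/m)$ and $\mu'=\pm(1-2/m)$ have the same sign. Then $\|M-M'\|=1/m$, while $\|M^m-M'^m\|\to e^{-1}-e^{-2}$. So $\delta$ cannot be replaced by $\|M-M'\|$ in (3).

With the minus sign, the two Laplacians agree up to a factor $1+O(1/m)$. With the plus sign, the two signless Laplacians do. So neither condition in (2) can be dropped.

## 5 Conclusion

The constraint of Juvină et al. certifies more than it was designed to. The number that bounds the sensitivity to the features also bounds the sensitivity to multiplicative perturbations of the graph, uniformly over architectures and graphs. Spectral normalization does not have this property, which gives a reason to prefer non-negative weights beyond the ease of computing $\vartheta$.

## 6 Limitations and Future Work

(i) The constants $19$ and $21$ are not optimized. The gain over a layerwise argument concerns deep networks, and we report no experiments.

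(ii) The graphs are undirected and the activations are monotone. SiLU, for example, is not covered.

(iii) Deleting a bridge makes $\delta$ infinite. The bounds concern perturbations that are small relative to the connectivity of the graph.

(iv) Proposition 4.1 is a partial converse, and it uses node-dependent biases. We do not know whether $\Delta$ is comparable to $\min\{1,\delta\}$ for every pair of connected graphs.

## A Proofs of the Upper Bounds

### A.1 Preliminary results

Fix a graph $A$, and set
$$Q=M^2,\qquad L=I-Q,\qquad \mathcal E(f)=\langle f,Lf\rangle=\|f\|^2-\|Mf\|^2 .$$
The matrix $Q$ has non-negative entries and satisfies $0\preceq Q\preceq I$. Diagonalizing it gives, for all $f$ and $n$,
$$\sum_{j=0}^{n-1}\mathcal E(Q^jf)+\|Q^nf\|^2\le\|f\|^2,\qquad \sum_{j\ge0}\|LQ^jf\|^2\le\mathcal E(f). \tag{4}$$
We will also use $|\langle f,Lf'\rangle|\le\frac12\mathcal E(f)+\frac12\mathcal E(f')$. The entrywise product of vectors is denoted by $\odot$.

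The first lemma is the area estimate described in Section 3.2.

**Lemma A.1.** *Let $g_0,\dots,g_p$ and $h_0,\dots,h_p$ be non-negative vectors with $\|g_p\|\le1$, $\|h_0\|\le1$, and*
$$g_{t-1}\le Qg_t,\qquad h_t\le Qh_{t-1}\qquad(1\le t\le p).$$
*Let $\Sigma=\sum_{t=0}^p\big(\mathcal E(g_t)+\mathcal E(h_t)\big)$. Then*
$$\Big\|\sum_{t=0}^p g_t\odot Lh_t\Big\|_1\le4+\tfrac52\Sigma ,$$
*and the same bound holds for $\sum_t h_t\odot Lg_t$.*

*Proof.* The second claim follows from the first by reversing time and exchanging $g$ and $h$. Let $S=\sum_tg_t\odot Lh_t$. We bound $S$ entrywise from above.

*Step 1: extension to a triangle.* For $s\le t$, define the non-negative vectors
$$G_{s,t}=Q^{t-s}g_t,\qquad H_{s,t}=Q^{t-s}h_s,$$
allowing $t=p+1$ in $H_{s,t}$. They satisfy
$$G_{s,t}-G_{s-1,t}=LG_{s,t},\qquad H_{s,t}-H_{s,t+1}=LH_{s,t}.$$
Since $Q$ preserves the entrywise order, $G_{s,t}$ is nondecreasing in $t$, and
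$$\Theta_{s,t}:=H_{s-1,t}-H_{s,t}=Q^{t-s}(Qh_{s-1}-h_s)\ge0\qquad(s\ge1).$$
Moreover, $L\Theta_{s,t}=\Theta_{s,t}-\Theta_{s,t+1}$. Therefore
$$G_{s,t}\odot LH_{s,t}-G_{s-1,t}\odot LH_{s-1,t}=LG_{s,t}\odot LH_{s,t}-G_{s-1,t}\odot(\Theta_{s,t}-\Theta_{s,t+1}).$$
Summing over $1\le s\le t\le p$ gives
$$S=\sum_{t=0}^pG_{0,t}\odot LH_{0,t}+F-\sum_{s=1}^p\sum_{t=s}^pG_{s-1,t}\odot(\Theta_{s,t}-\Theta_{s,t+1}), \tag{5}$$
where $F=\sum_{1\le s\le t\le p}LG_{s,t}\odot LH_{s,t}$.

*Step 2: signs.* If $(a_t)$ is non-negative and nondecreasing and $(c_t)$ is non-negative, summation by parts gives
$$\sum_{t=s}^pa_t(c_t-c_{t+1})+a_pc_{p+1}=a_sc_s+\sum_{t=s+1}^p(a_t-a_{t-1})c_t\ge0. \tag{6}$$
Define
$$P_1=\sum_{t=0}^pG_{0,t}\odot LH_{0,t}+G_{0,p}\odot H_{0,p+1},\qquad P_2=\sum_{s=1}^pG_{s-1,p}\odot\Theta_{s,p+1}.$$
Clearly $P_2\ge0$, and (6) shows that $P_1\ge0$. The first sum in (5) is at most $P_1$. By (6) again, the last term of (5), including its minus sign, is at most $P_2$. Hence the positive part of $S$ satisfies
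$$S^+\le P_1+P_2+|F|. \tag{7}$$

*Step 3: masses.* Because $P_1\ge0$, its $\ell_1$ norm is the sum of its entries. By (4),
$$\|P_1\|_1=\sum_{t=0}^p\langle g_t,LQ^{2t}h_0\rangle+\langle g_p,Q^{2p+1}h_0\rangle\le1+\tfrac12\sum_t\mathcal E(g_t).$$
Summation by parts in $s$ gives
$$P_2=G_{0,p}\odot H_{0,p+1}-G_{p,p}\odot H_{p,p+1}+\sum_{s=1}^pLG_{s,p}\odot H_{s,p+1}.$$
We drop the non-positive second term and use (4) to get
$$\|P_2\|_1\le\langle Q^{2p+1}g_p,h_0\rangle+\sum_{s=1}^p\langle LQ^{2(p-s)+1}g_p,h_s\rangle\le1+\tfrac12\sum_s\mathcal E(h_s).$$
The second inequality in (4) gives
$$\|F\|_1\le\tfrac12\sum_{s\le t}\big(\|LQ^{t-s}g_t\|^2+\|LQ^{t-s}h_s\|^2\big)\le\tfrac12\Sigma .$$
Thus (7) yields $\|S^+\|_1\le2+\Sigma$. Finally, $|\sum_vS_v|=|\sum_t\langle g_t,Lh_t\rangle|\le\Sigma/2$. The result follows from $\|S\|_1=2\|S^+\|_1-\sum_vS_v$. $\square$

Next we describe the derivative of the propagation matrix. For a symmetric matrix $B$, let $D_B=\mathrm{Diag}(B\mathbf 1)$. Call $B$ *admissible at $A$* if
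$$-(D\pm A)\preceq D_B\pm B\preceq D\pm A\quad\text{for both signs}. \tag{8}$$
Set $\beta=D^{-1}D_B$, $E=D^{-1/2}BD^{-1/2}$, and
$$N=E-\tfrac12(\beta M+M\beta),\qquad Z=E-\beta M .$$
Then $N$ is the derivative of $M$ in direction $B$, and $D^{-1/2}ZD^{1/2}$ is the derivative of $D^{-1}A$. Both are linear in $B$ and vanish for $B=A$.

**Lemma A.2.** *If $B$ is admissible, then:*

(a) *$\|\beta\|\le1$, $\|Z\|\le1$ and $\|N\|\le1$;*

(b) *$|\langle u,Nf\rangle|\le\|u\|\,\mathcal E(f)^{1/2}+\langle u,Mf\rangle$ for all $u,f\ge0$;*

(c) *$MN+NM=\frac12(\beta L+L\beta)-Y$, where $|\langle g,Yh\rangle|\le\mathcal E(g)^{1/2}\mathcal E(h)^{1/2}$ for all $g,h$.*

*Proof.* Adding the two cases of (8) gives $-D\preceq D_B\preceq D$, so $\|\beta\|\le1$. Consider
$$\mathcal L=\begin{pmatrix}I&-M\\-M&I\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}\beta&-E\\-E&\beta\end{pmatrix}.$$
Both matrices preserve the orthogonal subspaces $\{(f,f)\}$ and $\{(f,-f)\}$. On these subspaces, (8) says that $-\mathcal L\preceq\mathcal B\preceq\mathcal L$. Hence
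$$|\langle\xi,\mathcal B\zeta\rangle|\le\langle\xi,\mathcal L\xi\rangle^{1/2}\langle\zeta,\mathcal L\zeta\rangle^{1/2}\quad\text{for all }\xi,\zeta .$$
The quadratic form of $\mathcal L$ equals $\mathcal E(f)$ at $(f,Mf)$ and $\|u\|^2$ at $(0,u)$.

Taking $\xi=(0,u)$ and $\zeta=(f,Mf)$ gives
$$|\langle u,Zf\rangle|\le\|u\|\,\mathcal E(f)^{1/2}.$$
Since $\mathcal E(f)\le\|f\|^2$ and $N=\frac12(Z+Z^\top)$, this proves (a). It also proves (b), because
$$N=Z+\tfrac12(\beta M-M\beta) \tag{9}$$
and the entries of the last term are bounded in absolute value by those of $M$.

Taking $\xi=(g,Mg)$ and $\zeta=(h,Mh)$ gives the bound in (c) for $Y=\beta+M\beta M-EM-ME$. The identity follows from
$$MN+NM=ME+EM-M\beta M-\tfrac12(\beta Q+Q\beta).\qquad\square$$

A *mask* is a diagonal matrix with entries in $[0,1]$.

**Lemma A.3.** *Let $B$ be admissible, and let $U_1,\dots,U_n,V_0,\dots,V_{n-1}$ be masks. Define*
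$$\Gamma(X)=\sum_{t=1}^n(U_nM\cdots U_{t+1}M)\,U_t\,X\,V_{t-1}\,(MV_{t-2}\cdots MV_0),$$
*with empty products equal to $I$. Then $\|\Gamma(N)\|\le\min\{n,19\}$ and $\|\Gamma(Z)\|\le21$.*

*Proof.* The bound by $n$ follows from Lemma A.2(a). For the other bounds, first take $g,h\ge0$ of norm at most one. Define
$$h_0=V_0h,\quad h_t=V_tMh_{t-1},\qquad g_n=U_ng,\quad g_t=U_tMg_{t+1}\qquad(1\le t<n),$$
and put $h_n=g_0=0$. All these vectors are non-negative and have norm at most one. We have
$$\langle g,\Gamma(X)h\rangle=\sum_{t=1}^n\langle g_t,Xh_{t-1}\rangle .$$
The amounts removed by the masks are
$$\kappa_t=Mh_{t-1}-h_t\ge0\quad(1\le t\le n),\qquad\alpha_t=Mg_{t+1}-g_t\ge0\quad(0\le t<n).$$

*Step 1: two telescoping estimates.* Non-negativity gives $\|Mh_{t-1}\|^2\ge\|h_t\|^2+\|\kappa_t\|^2$, and similarly for $g$. Summing yields
$$\sum_{t=1}^{n-1}\big(\mathcal E(h_{t-1})+\|\kappa_t\|^2\big)\le1,\qquad\sum_{t=1}^{n-1}\big(\mathcal E(g_{t+1})+\|\alpha_t\|^2\big)\le1. \tag{10}$$
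By the definitions of $\kappa_t$ and $\alpha_t$,
$$\sum_{t=1}^n\langle\kappa_t,M^{n-t}g_n\rangle=\sum_{t=0}^{n-1}\langle\alpha_t,M^th_0\rangle=\langle g_n,M^nh_0\rangle\le1. \tag{11}$$
Note also that $h_t\le Mh_{t-1}\le M^th_0$ for $1\le t\le n$, and that $g_t\le Mg_{t+1}\le M^{n-t}g_n$ for $0\le t<n$.

*Step 2: pairing consecutive terms.* For $1\le t<n$,
$$\langle g_t,Nh_{t-1}\rangle+\langle g_{t+1},Nh_t\rangle=\langle g_{t+1},(MN+NM)h_{t-1}\rangle-\langle\alpha_t,Nh_{t-1}\rangle-\langle\kappa_t,Ng_{t+1}\rangle .$$
Summing over $t$ and using Lemma A.2(c), we obtain
$$2\langle g,\Gamma(N)h\rangle=J_1-J_2-J_3+J_4,$$
where
$$\begin{aligned}
J_1&=\langle g_1,Nh_0\rangle+\langle g_n,Nh_{n-1}\rangle,\\
J_2&=\textstyle\sum_{t=1}^{n-1}\langle g_{t+1},Yh_{t-1}\rangle,\\
J_3&=\textstyle\sum_{t=1}^{n-1}\big(\langle\alpha_t,Nh_{t-1}\rangle+\langle\kappa_t,Ng_{t+1}\rangle\big),\\
J_4&=\textstyle\frac12\sum_{t=1}^{n-1}\big(\langle\beta g_{t+1},Lh_{t-1}\rangle+\langle\beta h_{t-1},Lg_{t+1}\rangle\big).
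\end{aligned}$$

Lemma A.2(a) gives $|J_1|\le2$. Lemma A.2(c) and (10) give $|J_2|\le1$.

For $J_3$, apply Lemma A.2(b). The energy terms sum to at most $1$ by (10), and the remaining terms sum to at most $2$ by (11). So $|J_3|\le3$.

For $J_4$, split the sum according to the parity of $t$. Within each parity class, the pairs $(g_{t+1},h_{t-1})$ satisfy the hypotheses of Lemma A.1. By (10), the two values of $\Sigma$ add up to at most $2$. Since $\beta$ is diagonal with entries in $[-1,1]$, we get $|J_4|\le2\cdot4+\frac52\cdot2=13$.

Altogether, $|\langle g,\Gamma(N)h\rangle|\le19/2$.

*Step 3: the matrix $Z$.* Substituting $Mh_{t-1}=h_t+\kappa_t$ and $Mg_t=g_{t-1}+\alpha_{t-1}$ gives
$$\sum_{t=1}^n\langle g_t,(\beta M-M\beta)h_{t-1}\rangle=\sum_{t=1}^n\langle\beta g_t,\kappa_t\rangle-\sum_{t=0}^{n-1}\langle\alpha_t,\beta h_t\rangle .$$
By (11), this has absolute value at most $2$. Hence (9) gives $|\langle g,\Gamma(Z)h\rangle|\le21/2$.

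*Step 4: signed vectors.* Split arbitrary $g$ and $h$ into positive and negative parts. This costs a factor of $2$, because
$$(\|g^+\|+\|g^-\|)(\|h^+\|+\|h^-\|)\le2\|g\|\|h\|.\qquad\square$$

### A.2 Proof of Theorem 3.1

*Step 1: a path of graphs.* Let $a_-,a_+$ be feasible in (2). If they are equal, then $A'$ is a multiple of $A$ and there is nothing to prove. Otherwise, for $s\in[0,1]$, let $A(s)=(1-s)A+sA'$ and
$$q_\pm(s)=\frac{a_\pm-1}{1+s(a_\pm-1)} .$$
Let $X$ denote either $D-A$ or $D+A$, and define $X'$ and $X(s)$ accordingly. The inequalities in (2) are equivalent to
$$q_-(s)X(s)\preceq X'-X\preceq q_+(s)X(s).$$
Put $\eta=(q_+-q_-)/2>0$ and $c=(q_++q_-)/2$. Then
$$B(s)=\frac{A'-A-c(s)A(s)}{\eta(s)}$$
is admissible at $A(s)$. Since the derivative of $M$ in direction $A(s)$ is zero, we have $\dot M(s)=\eta(s)N(s)$, where $N(s)$ is associated with $B(s)$. Moreover,
$$\int_0^1\eta(s)\,ds=\tfrac12\log\frac{a_+}{a_-}. \tag{12}$$

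*Step 2: differentiating the network.* Run the network on $A(s)$. All pre-activations and activations are Lipschitz functions of $s$, so they are simultaneously differentiable for almost every $s$. Fix such an $s$.

The difference quotients of each activation lie in $[0,1]$. Passing to a convergent subsequence of them, we obtain masks $\mathbf U_i$ of size $KN_i$ such that
$$\dot y^{(i)}=\mathbf U_i\big(W^{(i)}\dot y^{(i-1)}+\eta\,(N\otimes w_1^{(i)})y^{(i-1)}\big),\qquad\dot y^{(0)}=0 .$$
Let $r^{(0)}=x$ and $r^{(i)}=R_i(b^{(i)})$. Taking difference quotients between $b^{(i)}$ and the actual pre-activation gives further masks $\mathbf V_i$ such that
$$y^{(i)}=\mathbf V_iW^{(i)}y^{(i-1)}+r^{(i)} .$$
Unrolling the two recursions yields $\dot y^{(m)}=\eta\sum_{j=0}^{m-1}\mathbf\Gamma_jr^{(j)}$, where
$$\mathbf\Gamma_j=\sum_{i=j+1}^m\big(\mathbf U_mW^{(m)}\cdots\mathbf U_{i+1}W^{(i+1)}\big)\,\mathbf U_i\,(N\otimes w_1^{(i)})\,\big(\mathbf V_{i-1}W^{(i-1)}\cdots\mathbf V_{j+1}W^{(j+1)}\big).$$

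*Step 3: expansion over channels.* View $\mathbf\Gamma_j$ as an $N_m\times N_j$ array of $K\times K$ blocks. Expand block $(k_m,k_j)$ over the intermediate channels $k_{j+1},\dots,k_{m-1}$ and over the choices $\sigma_l\in\{0,1\}$ between the two summands of $W^{(l)}$, for $j<l\le m$. Each such path has the coefficient
$$\prod_{l=j+1}^m\big(w^{(l)}_{\sigma_l}\big)_{k_l,k_{l-1}} .$$

Fix a path, and let $i_1<\dots<i_n$ be the layers at which $\sigma_l=1$. Only the indices $i\in\{i_1,\dots,i_n\}$ contribute to this path, so its contribution is zero if $n=0$. Otherwise, set $i_0=j+1$ and $i_{n+1}=m+1$. Let $U_t$ be the product, over $i_t\le l<i_{t+1}$, of the $K\times K$ masks that $\mathbf U_l$ applies to channel $k_l$. Define $V_t$ in the same way from the $\mathbf V_l$.

These products are masks, and the contribution of the path is exactly its coefficient times the matrix $\Gamma(N)$ of Lemma A.3. Let $C=\min\{m,19\}$. Summing over the paths shows that block $(k_m,k_j)$ has norm at most
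$$C\,\big[(w_0^{(m)}+w_1^{(m)})\cdots(w_0^{(j+1)}+w_1^{(j+1)})\big]_{k_m,k_j}.$$
The norm of a block matrix is at most the norm of any matrix whose entries bound the norms of its blocks. Hence $\|\mathbf\Gamma_j\|\le C\vartheta_j$, and
$$\|\dot y^{(m)}(s)\|\le C\,\eta(s)\sum_{j=0}^{m-1}\vartheta_j\|r^{(j)}\| .$$
The sum on the right does not depend on $s$. We integrate using (12), and then take the infimum over $a_-,a_+$. $\square$

### A.3 Proof of Theorem 3.2

Use the same path of graphs, and write $P(s)=D(s)^{-1}A(s)$. Since $P(s)\mathbf 1=\mathbf 1$, the hidden states $\bar y^{(i)}$ generated by $\bar x$ are constant across nodes and independent of $s$. In particular,
$$(\dot P\otimes w_1^{(i)})\bar y^{(i-1)}=0 .$$
With $P$ in place of $M$ in $W^{(i)}$, difference quotients give
$$y^{(i)}-\bar y^{(i)}=\mathbf V_iW^{(i)}\big(y^{(i-1)}-\bar y^{(i-1)}\big).$$
Thus Step 2 above applies with the single source $x-\bar x$.

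Conjugation by $D(s)^{1/2}$ leaves the masks unchanged, turns $P$ into $M$, and turns $\dot P$ into $\eta Z$. Step 3 and the bound on $\Gamma(Z)$ therefore give
$$\|\dot y^{(m)}\|_{D(s)}\le21\,\eta(s)\,\vartheta\,\|x-\bar x\|_{D(s)} .$$
Adding the two cases of (2) shows that
$$(1-s+sa_-)D\preceq D(s)\preceq(1-s+sa_+)D .$$
Replacing $D(s)$ by $D$ in both norms thus costs at most a factor $\sqrt{a_+/a_-}$. Integrating and taking the infimum over $a_-,a_+$ completes the proof. $\square$

### A.4 Proof of Corollary 3.3

We have
$$\langle f,(D\pm A)f\rangle=\tfrac12\sum_{u,v}A_{u,v}(f_u\pm f_v)^2,$$
which proves (i).

Under the hypothesis of (ii), each of these two quadratic forms changes by at most $2\rho\langle f,Df\rangle$. For the plus sign, $\langle f,Df\rangle\le\gamma^{-1}\langle f,(D+A)f\rangle$. For the minus sign, both Laplacians annihilate constants, so we may assume that $\sum_vd_vf_v=0$. Then $\langle f,Df\rangle\le\gamma^{-1}\langle f,(D-A)f\rangle$. Hence $a_\pm=1\pm2\rho/\gamma$ is feasible in (2).

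For (iii), the $\vartheta$-Lipschitz property of $T_{A'}$ and (3) give
$$\|T_{A'}(x')-T_A(x)\|\le\vartheta\big(\|x'-x\|+19\,\delta(A,A')\|x\|\big).$$
Each node with margin at least $\tau$ whose class changes contributes at least $\tau^2/2$ to the square of the left-hand side. $\square$

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 4.1

We may assume that $\pi_v<\pi_v'$. Let $\phi=(\sqrt{\pi_u})_u$, and define $\phi'$ similarly. We use the input $x=\phi$ and two kinds of ReLU layers of width one:

- an averaging layer, with $w_0=w_1=1/2$ and no bias;
- a deleting layer, with $w_0=1$, $w_1=0$, bias $-1$ at $v$, and bias $0$ elsewhere.

Every network built from these layers is centered and has $\vartheta=1$. On either graph, all hidden states are non-negative and have norm at most one. An averaging layer therefore acts linearly, and a deleting layer sets coordinate $v$ to zero.

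Let $k=\lfloor1/\pi'_v\rfloor$. Repeat $k$ times the block formed by $n$ averaging layers and one deleting layer, and finish with $n$ averaging layers. By connectedness, $((I+M)/2)^n\to\phi\phi^\top$ as $n\to\infty$, and likewise for $M'$. The outputs on the two graphs converge to
$$(1-\pi_v)^k\,\phi\qquad\text{and}\qquad(1-\pi'_v)^k\langle\phi,\phi'\rangle\,\phi' .$$
Comparing their norms gives
$$\Delta(A,A')\ge(1-\pi_v)^k-(1-\pi'_v)^k\ge k(\pi'_v-\pi_v)(1-\pi'_v)^{k-1}\ge\frac1{2e}\Big(1-\frac{\pi_v}{\pi'_v}\Big).$$
The last step uses $k\ge1/(2\pi'_v)$ and $(1-\pi'_v)^{k-1}\ge(1-1/k)^{k-1}\ge1/e$.

For the second claim, choose $v$ with $\pi_v\le1/3$. The reweighting multiplies $d_v$ by $e^\epsilon$. It multiplies the sum of the degrees by at most $1+\frac23(e^\epsilon-1)$. Hence $1-\pi_v/\pi'_v\ge(1-e^{-\epsilon})/3$. The upper bound follows from (3), since $A\le A'\le e^\epsilon A$ implies $\delta(A,A')\le\epsilon/2$. $\square$

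### B.2 Proof of Proposition 4.2

Identify $\mathbb R^2$ with $\mathbb C$, and let $\tau=m^{-1/2}$. In every layer, let $w_0$ and $w_1$ be multiplication by $1/(1+\mathrm i\tau)$ and $\mathrm i\tau/(1+\mathrm i\tau)$, respectively. Then $w_0+\mu w_1$ is multiplication by
$$\omega(\mu)=\frac{1+\mathrm i\mu\tau}{1+\mathrm i\tau}.$$
We have $\omega(1)=1$ and $|\omega(\mu)|\le1$ on $[-1,1]$. Diagonalizing $M$ shows that $\|W^{(i)}\|\le1$ on every graph.

Give the two nodes of $A_\mu$ the inputs $(1+\mathrm i)\pm1$, so that $\|x\|^2=6$. By induction, the states after $j$ layers are $(1+\mathrm i)\pm\omega(\mu)^j$. Indeed, these numbers have non-negative real and imaginary parts, so ReLU leaves them unchanged. Therefore
$$\frac{\|T_{A_\epsilon}(x)-T_{A_0}(x)\|}{\|x\|}=\frac1{\sqrt3}\Big(1+\frac1m\Big)^{-m/2}\,\big|(1+\mathrm i\epsilon\tau)^m-1\big| .$$
As $\epsilon\downarrow0$, the last factor is asymptotic to $\epsilon\sqrt m$. Together with $(1+1/m)^{-m/2}\ge e^{-1/2}$, this proves the first claim. For $\epsilon=m^{-1/2}$, the right-hand side tends to $|e^{\mathrm i}-1|/\sqrt{3e}>0$. $\square$
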